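# The Price of an Inexact M-Step: Logarithmic Convergence and Non-Convergence of Generalized EM

Claude

*Autonomous unpublished manuscript*

## Abstract

When the complete data follow an exponential family and the log-likelihood is concave, expectation maximization (EM) closes the likelihood gap at rate $1/T$, with no problem-specific constants. Generalized EM secures only a fraction $c$ of the progress available in each M-step. Its stationarity guarantee is known to lose just a factor $1/c$. We show that its guarantee on the likelihood is exponentially worse. For Poisson complete data and every $c\in(0,1)$, the worst-case rate is $(\log T)^{-2\sqrt c/(1-\sqrt c)+o(1)}$, and we prove both the upper and the lower bound. The hard instances are models of under-reported counts with $O(\log T)$ parameters. For exponential lifetimes or Gaussian variances there is no rate at all: with two parameters and a strictly concave log-likelihood, generalized EM can remain suboptimal forever.

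## 1 INTRODUCTION

Generalized EM is as old as the general formulation of EM (Dempster et al., 1977). It replaces the exact minimization of the surrogate by any step that decreases it, such as a few iterations of a numerical solver. One might expect a nearly exact M-step to give nearly the same guarantee as an exact one.

Kunstner, Kumar and Schmidt (2021) proved this for stationarity. They identified EM for exponential families with mirror descent and obtained a $1/T$ rate to stationarity in Kullback–Leibler (KL) divergence. The rate becomes $1/(cT)$ if each M-step achieves a fraction $c$ of the possible decrease. For exact EM on a convex negative log-likelihood, they also bound the optimality gap by the initial KL divergence divided by $T$. Their Section 5.3 remarks, without stating a rate, that the results for inexact M-steps extend to function values in convex regions.

We determine how far such an extension can go. Let $\Delta$ be the initial optimality gap plus the initial KL divergence to a solution. For convex objectives, the picture is as follows.

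| M-step | Complete data | Worst-case gap after $T$ steps |
|---|---|---|
| exact (known) | any exponential family | at most $\Delta/T$ |
| fraction $c<1$ | Poisson | $\Delta\,(\log T)^{-2\sqrt c/(1-\sqrt c)+o(1)}$ |
| fraction $c<1$ | exponential lifetimes, Gaussian variances | need not tend to $0$ |

Earlier work on inexact steps treats other geometries, errors or algorithms. For Gaussian means, generalized EM is gradient descent with relative error. In that setting Vernimmen and Glineur (2025) bound gradient norms, and Vasin et al. (2025) obtain polynomial rates in function value after regularization. Inexact Bregman proximal methods impose summability conditions on the errors (Eckstein, 1998) or add a correction step (Solodov and Svaiter, 2000). Lower bounds for relatively smooth optimization (Dragomir et al., 2022; Aguirre and Ostrovskii, 2026) concern exact oracles, so they cannot exceed the $1/T$ rate.

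Closest to our work are results on the fragility of mirror descent. Schlisselberg et al. (2025) study the effect of additive errors on regret. Vansover-Hager et al. (2026) show that a perturbed initialization can be amplified exponentially. Chen, Li and So (2024) show that exact Bregman methods can linger near a spurious boundary point for any prescribed finite time, if started close enough to it. Such lingering is consistent with the bound $\Delta/T$, because $\Delta$ accounts for the initialization. The slowdowns below are not.

Our main results are that we:

- Construct Poisson models with concave log-likelihoods on which generalized EM converges only logarithmically.
- Prove an upper bound with the same exponent, in every dimension.
- Show that a tolerance $1-c$ of order $1/\log^2T$ restores the $1/T$ rate for Poisson models.
- Give a two-parameter model on which convergence fails, under both multiplicative and additive errors.

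## 2 GENERALIZED EM AND EXPONENTIAL FAMILIES

Let $x$ be observed and $z$ latent, with $p(x,z\mid\theta)\propto\exp(\langle S(x,z),\theta\rangle-A(\theta))$. The objective is $\mathcal L(\theta)=-\log p(x\mid\theta)$. We write $\mathrm{KL}(\theta\|\phi)$ for the divergence between complete-data distributions. By Proposition 1 of Kunstner et al. (2021), the EM surrogate is, up to an additive constant,

$$
Q_\theta(\phi)=\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),\phi-\theta\rangle+\mathrm{KL}(\theta\|\phi)\ \ge\ \mathcal L(\phi). \tag{1}
$$

Its minimizer $\theta^+$ satisfies $\nabla A(\theta^+)=\nabla A(\theta)-\nabla\mathcal L(\theta)$, and $Q_\theta(\phi)-Q_\theta(\theta^+)=\mathrm{KL}(\theta^+\|\phi)$. We make three assumptions.

**A1** The family is minimal and steep, and every surrogate has compact sub-level sets in the open parameter set.

**A2** $\mathcal L$ is convex in the natural parameters and attains its minimum $\mathcal L^*$ at some $\theta^*$.

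**A3** The iterates are *$c$-accurate*: $\mathrm{KL}(\theta_t^+\|\theta_{t+1})\le(1-c)\,\mathrm{KL}(\theta_t^+\|\theta_t)$ for all $t$.

A3 is the deterministic form of the multiplicative-error assumption of Kunstner et al., and our three assumptions imply their A1–A4. Set

$$
\Delta=\mathcal L(\theta_0)-\mathcal L^*+\mathrm{KL}(\theta_0\|\theta^*).
$$

For $c=1$, the theory of relative smoothness (Bauschke et al., 2017; Lu et al., 2018) gives $\mathcal L(\theta_T)-\mathcal L^*\le\mathrm{KL}(\theta_0\|\theta^*)/T$.

## 3 CONVERGENCE FOR POISSON MODELS

A *Poisson model* has $A(\theta)=\sum_{j=1}^de^{\theta_j}$, so its sufficient statistics are independent Poisson counts with means $\mu=e^\theta$. Let $R_c(T)$ be the supremum of $(\mathcal L(\theta_T)-\mathcal L^*)/\Delta$ over all dimensions, Poisson models and sequences satisfying A1–A3.

**Theorem 1.** *For every $c\in(0,1)$, as $T\to\infty$,*

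$$
R_c(T)=(\log T)^{-p_c+o(1)},\qquad p_c=\frac{2\sqrt c}{1-\sqrt c}.
$$

For example, securing one ninth of the available progress gives the exponent $1$. The theorem combines Propositions 1 and 2 below. All proofs are in the supplementary material.

### 3.1 A slow family of models

Our hard instances describe under-reported counts, as in the N-mixture models of Royle (2004). There are $z_j\sim\mathrm{Poisson}(\mu_j)$ events at site $j$. Each is detected with probability $e^{-y_j}$, and we observe the number $x_j$ detected. The latent vector $y\ge0$ has a known log-concave density. This makes $\mathcal L$ convex on all of $\mathbb R^d$.

**Proposition 1.** *For every $c\in(0,1)$ and $q>p_c$, there is $C$ with the following property. For every $T\ge2$, there are a model of under-reported counts with $d\le C\log T$ and a sequence satisfying A1–A3 such that $\mathcal L(\theta_T)-\mathcal L^*\ge C^{-1}\Delta(\log T)^{-q}$.*

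In the construction, the fitted means form a bump that travels across the sites while its mass grows. Doubling the mass roughly doubles the time needed to make progress. It uses up only a fraction of order $1/\log t$ of the remaining gap, because the objective varies on the scale of $\log\mu$.

### 3.2 A matching guarantee

**Proposition 2.** *For every $c\in(0,1)$ and $0<p<p_c$, there is $C$ such that, for every Poisson model and sequence satisfying A1–A3 and every $T\ge2$, $\mathcal L(\theta_T)-\mathcal L^*\le C\Delta(\log T)^{-p}$.*

The difficulty is that small means can change by large factors in one step, and the KL divergence is then far from quadratic. We show that such coordinates cannot sustain a decrease of a convex objective. To do so, we compare each iterate with the one $h$ steps later and average with weights proportional to $1/(h\log h)$. The nonlinear errors have a bounded sum under these weights, while the weights themselves have a divergent sum.

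### 3.3 Recovering the $1/T$ rate

The loss disappears if the tolerance depends mildly on the horizon.

**Proposition 3.** *Let $c\in[1/2,1)$, $k=c/(1-c)$ and $T\ge3$. For Poisson models under A1–A3, with an absolute constant $C$,*

$$
\mathcal L(\theta_T)-\mathcal L^*\le C\Delta\,T^{-k/(k+1+\log T)}.
$$

*In particular, the gap is $O(\Delta/T)$ if $1-c\le1/(2\log^2T)$.*

## 4 NON-CONVERGENCE FOR SCALE PARAMETERS

For scale parameters, a single model defeats every rate.

**Theorem 2.** *For every $c\in(0,1)$, there is a model of partially observed exponential lifetimes with two unknown rates and a strictly convex objective, together with an infinite sequence satisfying A1–A3, such that*

$$
\mathcal L(\theta_t)-\mathcal L^*>0.12\qquad\text{for all }t.
$$

*The additive errors $Q_{\theta_t}(\theta_{t+1})-\min Q_{\theta_t}$ are at most $3/(t+t_0)^2$, where $t_0$ can be arbitrarily large.*

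Exact EM from the same initialization converges at rate $1/T$. An exponential variable of rate $\lambda$ is half the sum of squares of two independent $\mathcal N(0,1/\lambda)$ variables, so the example is also a Gaussian model with two unknown variances.

The iterates approach a spurious boundary point in the sense of Chen et al. (2024). Progress on the rate of a large group pays for moving the rate of a small group in the wrong direction, and this trade can continue indefinitely.

## 5 DISCUSSION

The stationarity theorems of Kunstner et al. hold in all our examples. What fails is their extension to function values. Under their assumptions alone, no guarantee that the gap vanishes is possible for any $c<1$, or for additive errors of order $1/t^2$. For Poisson models a uniform guarantee exists, and Theorem 1 gives its exponent.

These are worst-case statements about the error criterion, and a particular M-step solver may do better. For $c$ near one, the logarithmic regime appears only at very large $T$. A fixed Poisson model with a unique minimizer has compact sub-level sets, and the usual argument then gives $O(1/T)$ with a model-dependent constant. Our upper bounds require A3 at every step. We leave open the version in which it holds only in expectation.

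# Supplementary Materials

Appendix A proves Proposition 1. Appendix B collects inequalities for Poisson models, which Appendices C and D use to prove Propositions 2 and 3. Appendix E proves Theorem 2.

Functions of vectors act coordinatewise. For Poisson means, $\mathrm{KL}(\nu\|\mu)=\sum_j\mathrm{kl}(\nu_j,\mu_j)$, where $\mathrm{kl}(a,b)=a\log(a/b)-a+b$.

## A Supplementary material for Section 3.1: the lower bound

We prescribe a path and gradients along it, check convexity and accuracy, and then build the model. Smoothing a maximum of affine functions by infimal convolution is a standard device (Guzmán and Nemirovski, 2015; Dragomir et al., 2022). Here the smoothing comes from the detection process.

**The path.** Choose $b>1$ with $p_c<b^2-1<q$. Then $\bar\gamma=(b^2-1)/(b^2+1)>\sqrt c$. Let $\varphi$ be the standard normal density. For a spacing $\delta>0$ and $j\in\mathbb Z$, set

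$$
w_j(\tau)=j\delta-b\tau,\qquad [f]_\tau=\delta\sum_j\varphi(w_j(\tau))f(w_j(\tau)).
$$

Take a compactly supported Lipschitz function $\chi$ close to $1-bw$ in $L^2(\varphi)$, and then take $\delta$ small. Uniformly in $\tau$, the Riemann sums

$$
\alpha_\tau=[\chi]_\tau,\qquad\beta_\tau=-[\chi\cdot(1+bw)]_\tau,\qquad[\chi^2]_\tau,\qquad[(\chi+\bar\gamma(1+bw))^2]_\tau
$$

are as close as we wish to $1$, $b^2-1$, $1+b^2$ and $(1-\bar\gamma^2)(1+b^2)$, respectively. We can therefore fix $\chi$, $\delta$ and $\eta>0$ so that, for all $\tau$, the first three lie in $[\eta,1/\eta]$ and

$$
q\alpha_\tau/\beta_\tau\ge1+\eta,\qquad[(\chi+\bar\gamma(1+bw))^2]_\tau\le(1-\eta)(1-c)[\chi^2]_\tau. \tag{2}
$$

With $\sigma_\tau=q\tau^{-q-1}/\beta_\tau$, define

$$
\bar y_j(\tau)=\tau-\tfrac12w_j(\tau)^2,\qquad y(\tau)=\max\{\bar y(\tau),0\},\qquad\xi_j(\tau)=\sigma_\tau\delta\,\varphi(w_j(\tau))\chi(w_j(\tau)).
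$$

We use $\tau\ge\tau_0$, where $\tau_0$ is a large constant independent of $T$. On the support of $\xi(\tau)$, we have $w_j=O(1)$ and $y_j=\bar y_j=\tau+O(1)$.

**Convexity.** Let $l_s(y)=s^{-q}+\langle\xi(s),y-y(s)\rangle$. By (2),

$$
l_s(0)=s^{-q}-\sigma_s(\alpha_ss+O(1))\le-\tfrac\eta2s^{-q}. \tag{3}
$$

We claim that $l_s(y(\tau))\le\tau^{-q}$ for all $s,\tau\ge\tau_0$. With $h=\tau-s$,

$$
\bar y_j(\tau)=\bar y_j(s)+h(1+bw_j(s))-\tfrac12b^2h^2. \tag{4}
$$

If $\bar y(\tau)\ge0$ on the support of $\xi(s)$, then

$$
l_s(y(\tau))=s^{-q}-qs^{-q-1}h-\tfrac12\sigma_s\alpha_sb^2h^2\le\tau^{-q},
$$

by convexity of $\tau^{-q}$. If $\bar y(\tau)\le0$ on that support, (3) proves the claim.

Otherwise $\bar y(\tau)$ takes both signs on the support. By (4), a positive value forces $|h|=O(\sqrt s)$, and any two values differ by $O(1+|h|)$. Hence $y_j(\tau)=O(\sqrt s)$ on the support, and $l_s(y(\tau))\le l_s(0)+O(s^{-q-1/2})\le0$. This proves the claim.

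**Accuracy.** Let $M_\tau=\sqrt{2\pi}\,e^\tau/\delta$ and $\zeta_\tau=\sigma_\tau/M_\tau$. Then $e^{\bar y_j}=M_\tau\delta\varphi(w_j)$ and $\xi_j=\zeta_\tau\chi(w_j)e^{\bar y_j}$. Define

$$
\tau_{t+1}=\tau_t+\bar\gamma\zeta_{\tau_t},\qquad\theta_t=y(\tau_t)+\log(1+\xi(\tau_t)),\qquad\mu_t=e^{\theta_t},\qquad\nu_t=\mu_t-\xi(\tau_t).
$$

Fix $t$ and evaluate $w,\bar y,\zeta,M$ at $\tau_t$. Below, $o(1)$ refers to $\tau_0\to\infty$, uniformly in $t$ and $j$. The vector $\log(\mu_t/\nu_t)$ equals $\zeta(\chi(w_j)+o(1))$ on the support of $\xi(\tau_t)$ and zero elsewhere. Since $\mathrm{kl}(a,ae^r)=a(e^r-1-r)$,

$$
\mathrm{KL}(\nu_t\|\mu_t)=\tfrac12M\zeta^2\big([\chi^2]_{\tau_t}+o(1)\big).
$$

A coordinate contributes to $\mathrm{KL}(\nu_t\|\mu_{t+1})$ only if $\bar y_j$ is positive at $\tau_t$ or $\tau_{t+1}$. For such $j$, we have $|w_j|=O(\sqrt{\tau_t})$ and $\nu_{tj}=(1+o(1))e^{\bar y_j}$.

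The function $\xi_j$ is Lipschitz in $\tau$ with constant $o(1)$. Truncating $\bar y_j$ at zero only shortens its increment, and occurs only where $\chi(w_j)=0$. Thus (4) gives

$$
|\log(\mu_{t+1,j}/\nu_{tj})|\le\zeta\big(|\chi(w_j)+\bar\gamma(1+bw_j)|+o(1)\big)=o(1).
$$

Summing over $j$ and using (2),

$$
\mathrm{KL}(\nu_t\|\mu_{t+1})\le\tfrac12M\zeta^2\big([(\chi+\bar\gamma(1+bw))^2]_{\tau_t}+o(1)\big)<(1-c)\,\mathrm{KL}(\nu_t\|\mu_t). \tag{5}
$$

Also, $\tau_{t+1}-\tau_t\le e^{-\tau_t}$ implies $e^{\tau_{t+1}}\le e^{\tau_t}+2$. Hence $\tau_T=O(\log T)$.

**The model.** Keep the $O(\log T)$ coordinates on which some $y(\tau_t)$, $t\le T$, is positive. For $y\ge0$, let

$$
\Phi(y)=\max\Big\{\iota\sum_jy_j,\ \max_{t\le T}l_{\tau_t}(y)\Big\}.
$$

By the claim, for small $\iota>0$ the function $\Phi$ has value $\tau_t^{-q}$ and subgradient $\xi(\tau_t)$ at $y(\tau_t)$. By (3), $\Phi(0)=0$. Put $\Psi(r)=\sum_j(e^{r_j}-1-r_j)$ and

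$$
f(\theta)=\min_{y\ge0}\{\Phi(y)+\Psi(\theta-y)\}.
$$

This function is convex, nonnegative, and vanishes only at $0$. At $\theta_t$ the minimum is attained by $y(\tau_t)$, because $\nabla\Psi(\log(1+\xi))=\xi$. So $f(\theta_t)\ge\tau_t^{-q}$. Since a smooth function touches $f$ from above at $\theta_t$, $f$ is differentiable there, with gradient $\xi(\tau_t)$.

Now let the counts have means $ne^{\theta_j}$, which only translates the natural parameters. Give $y$ a density proportional to $e^{-n\Phi}$, and observe $x_j=n$ at every site. Given $y$, the $x_j$ are Poisson with means $ne^{\theta_j-y_j}$. Up to an additive constant, $\mathcal L=nf_n$, where

$$
f_n(\theta)=-\frac1n\log\int_{y\ge0}e^{-n(\Phi(y)+\Psi(\theta-y))}\,dy.
$$

Marginals of log-concave functions are log-concave (Prékopa, 1973), so $f_n$ is convex. A1 holds because $\mathbb E[z_j\mid x,\theta]\ge n>0$.

The $L^n$ norms of a bounded, continuous, integrable function on the orthant tend to its supremum, so $f_n\to f$ pointwise. By convexity, the convergence is locally uniform and $\nabla f_n(\theta_t)\to\xi(\tau_t)$ (Rockafellar, 1970, Theorems 10.8 and 24.5). In particular, $f_n$ has minimizers for large $n$, and they tend to $0$.

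Every KL divergence in the model is $n$ times its value at $n=1$. The finitely many inequalities (5) with $t<T$ are strict, so $\theta_0,\dots,\theta_T$ is $c$-accurate for large $n$. We continue it with exact steps. Finally, as $n\to\infty$,

$$
\frac{\mathcal L(\theta_T)-\mathcal L^*}{\Delta}\longrightarrow\frac{f(\theta_T)}{f(\theta_0)+\mathrm{KL}(\mu_0\|\mathbf 1)}.
$$

The denominator does not depend on $T$, and the numerator is at least $\tau_T^{-q}$. ∎

## B Inequalities for Poisson models

We use three elementary facts:

$$
\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2,\qquad w^2\le(2+w)(e^{-w}-1+w)\quad(w\ge0), \tag{6}
$$

$$
(a-b)s\le\mathrm{kl}(a,b)+b(e^s-1-s)\quad(s\in\mathbb R). \tag{7}
$$

Normalize $\mathcal L^*=0$ and write $\mathcal L[u]=\mathcal L(\log u)$. Let $\gamma=\sqrt c$, $k=c/(1-c)$, $\mu_t=e^{\theta_t}$, $\xi_t=\nabla\mathcal L(\theta_t)$, and let $\nu_t=\mu_t-\xi_t$ be the exact update. Set

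$$
F_t=\mathcal L(\theta_t),\quad P_t=\mathrm{KL}(\nu_t\|\mu_t),\quad\epsilon_t=\mathrm{KL}(\nu_{t-1}\|\mu_t),\quad E_t=F_{t-1}-F_t.
$$

Convexity and (1) give, for every $u>0$,

$$
F_t+\langle\xi_t,\log(u/\mu_t)\rangle\ \le\ \mathcal L[u]\ \le\ F_t-P_t+\mathrm{KL}(\nu_t\|u). \tag{8}
$$

With A3, the upper bound yields $E_t\ge P_{t-1}-\epsilon_t\ge\max\{cP_{t-1},k\epsilon_t\}$. Define

$$
a_{tj}=\mathrm{kl}(\nu_{tj},\mu_{tj})^{1/2}+\mathrm{kl}(\nu_{t-1,j},\mu_{tj})^{1/2},
$$

omitting the second term for $t=0$. By (6), the numbers $\sqrt{\nu_{t-1,j}}$, $\sqrt{\mu_{tj}}$ and $\sqrt{\nu_{tj}}$ lie within $a_{tj}$ of each other. Moreover,

$$
\|a_t\|^2\le\tfrac2c(E_t+E_{t+1})\quad(t\ge1),\qquad\sum_{t\ge0}\|a_t\|^2\le\frac{4F_0}c. \tag{9}
$$

The next lemma replaces $\mu^*$ by a comparator whose coordinates are not too small.

**Lemma 1.** *Let $\frac12\ge\rho_0\ge\rho_1\ge\dots\ge0$ be square-summable, and let $u$ be the coordinatewise supremum of $\mu^*$ and all $\rho_t^2\mu_t$, $\rho_t^2\nu_t$. Then*

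$$
\mathcal L[u]\le\sum_j(u_j-\mu_j^*)\le\frac{32\Delta}c\sum_t\rho_t^2.
$$

*Proof.* By (1) at $\theta^*$, $\mathcal L[u]\le\mathrm{KL}(\mu^*\|u)\le\sum_j(u_j-\mu^*_j)$. Suppose $s\in\{\mu_{tj},\nu_{tj}\}$ and $\rho_t^2s>\mu_j^*$. Then $s>4\mu_j^*$, so

$$
\rho_t\sqrt s\le2\rho_t\Big(\sqrt s-\sqrt{\mu_j^*}\Big)\le2\rho_0\Big|\sqrt{\mu_{0j}}-\sqrt{\mu_j^*}\Big|+2\sum_i\rho_ia_{ij}.
$$

Square, apply Cauchy–Schwarz, sum over $j$, and use (6) and (9). ∎

## C Supplementary material for Section 3.2: the upper bound

Fix $0<p<p_c$ and $\kappa>1$ with $\kappa^2p<p_c$. A small $\eta\in(0,1/100)$ will be chosen in terms of $c$ and $\kappa$. In this appendix, $C$ depends only on $c$. The symbols $O(\cdot)$ and $o(\cdot)$ may also depend on $p,\kappa,\eta$. They are uniform over models, sequences and $t\ge1$, and $o(\cdot)$ refers to $T\to\infty$.

### C.1 Slow coordinates and averaged velocities

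Let $h_0=\lceil\eta^{-6}\rceil$. Choose $H$ so that $\Lambda=\sum_{h=h_0}^H1/(h\log h)\ge1/\eta$, and let $\pi_h=1/(\Lambda h\log h)$ for $h_0\le h\le H$. Define

$$
m_{tj}=\max_{0\le h\le H}\frac1{h+1}\sum_{i=0}^ha_{t+i,j}\ \ge\ a_{tj}.
$$

For $1\le h\le H$, both $\sqrt{\mu_{tj}}$ and $\sqrt{\nu_{tj}}$ lie within $2hm_{tj}$ of $\sqrt{\nu_{t+h,j}}$.

Call $j$ *slow* at time $t$ if $a_{tj}\le\eta\sqrt{\nu_{tj}}$, and *fast* otherwise. On a fast coordinate, $\sqrt{\nu_{t-1,j}}$, $\sqrt{\mu_{tj}}$ and $\sqrt{\nu_{tj}}$ are at most $2a_{tj}/\eta$. On slow coordinates, define the gradient, error and velocity

$$
g_t=2(\sqrt{\mu_t}-\sqrt{\nu_t}),\qquad e_t=2(\sqrt{\mu_t}-\sqrt{\nu_{t-1}}),\qquad v_t=2(\sqrt{\nu_{t-1}}-\sqrt{\nu_t}).
$$

Set all three to zero on fast coordinates, so that $g_t=e_t+v_t$. On all coordinates, define

$$
r_t^h=\frac{\sqrt{\nu_t}}h\min\Big\{\log\frac{\nu_t}{\nu_{t+h}},\,2\log h\Big\},\qquad r_t=\sum_h\pi_hr_t^h.
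$$

In arguments about one coordinate, we drop $j$, and often $t$, and write $x=\sqrt{\nu_t}$. With $s=1-\sqrt{\nu_{t+h}}/x$, we have $r^h=2x\psi_h(s)/h$, where $\psi_h(s)=\min\{-\log(1-s),\log h\}$. Here $|s|\le2hm/x$, and

$$
0\le\psi_h(s)-s\le\begin{cases}s^2,&s\le1/2,\\ \log h,&0\le s<1.\end{cases} \tag{10}
$$

**Lemma 2.** *For $t\ge1$, we have $|r_{tj}|\le Cm_{tj}$ and*

$$
\tfrac k2\|e_t\|^2+\tfrac12\|v_t\|^2\le E_t+C\eta\|m_t\|^2, \tag{11}
$$

$$
|r_{tj}|\le\sum_h\frac{\pi_h}h\Big(\sum_{i=1}^h|v_{t+i,j}|+\frac4\eta\max_{1\le i\le h}a_{t+i,j}\Big)+18\eta\,m_{tj}, \tag{12}
$$

$$
\sum_h\pi_h\frac{F_t-F_{t+h}}h\le\langle g_t,r_t\rangle+C\eta\|m_t\|^2. \tag{13}
$$

*Proof of (11).* Let $u'$ equal $\nu_{t-1}+\xi_t>0$ on slow coordinates and $\mu_t$ elsewhere. Apply (8) to $u'$, using the lower bound at time $t$ and the upper bound at time $t-1$. This gives

$$
E_t\ge P_{t-1}+\langle\xi_t,\log(u'/\mu_t)\rangle-\mathrm{KL}(\nu_{t-1}\|u')=P_{t-1}-\epsilon_t+\mathrm{KL}(u'\|\mu_t).
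$$

So $E_t\ge k\epsilon_t+\mathrm{KL}(u'\|\mu_t)$. On a slow coordinate $u'-\mu_t=\nu_{t-1}-\nu_t$, and Taylor expansion gives $\mathrm{kl}(\nu_{t-1},\mu_t)\ge(1-C\eta)e^2/2$ and $\mathrm{kl}(u',\mu_t)\ge(1-C\eta)v^2/2$. Since $|e|,|v|\le2m$, (11) follows.

*Proof of (12).* We may assume $m>0$. We have $|r^h|\le2x|s|/h$ when $s\le0$. When $s>0$, we bound the excess by (10). With $h_*=x/(4m)$, it is at most $2mh/h_*$ for $h\le h_*$, and at most $8mh_*(\log h)/h$ for $h>h_*$. Its average is therefore at most

$$
\frac m\Lambda\Big(\sum_{h\le h_*}\frac2{h_*}+\sum_{h>h_*,\,h\ge3}\frac{8h_*}{h^2}\Big)\le18\eta m.
$$

As $2x|s|/h\le4m$, this also proves $|r|\le Cm$.

It remains to bound $2x|s|=2|\sqrt{\nu_t}-\sqrt{\nu_{t+h}}|$. If the coordinate is slow throughout $(t,t+h]$, this is at most $\sum_i|v_{t+i}|$. Otherwise let $t_1$ and $t_2$ be its first and last fast times in that interval. The increments before $t_1$ and after $t_2$ are counted by $v$. The remaining difference satisfies $|\sqrt{\nu_{t_1-1}}-\sqrt{\nu_{t_2}}|\le(2/\eta)\max_ia_{t+i}$.

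*Proof of (13).* Let $u^h=\max\{\nu_{t+h},\mu_t/h^2\}$. Where $u^h>\nu_{t+h}$, we have $\sqrt{\mu_t}\le2(\sqrt{\mu_t}-\sqrt{\nu_{t+h}})\le4hm$, so $u^h\le16m^2$. Applying (8) at times $t$ and $t+h$ gives

$$
F_t-F_{t+h}\le\langle\xi_t,\log(\mu_t/u^h)\rangle+16\|m_t\|^2.
$$

We divide by $h$ and average with weights $\pi_h$.

On a slow coordinate, $\xi=xg+g^2/4$, and $\log(\mu/u^h)$ differs from $hr^h/x$ by at most $|\log(\mu/\nu)|\le Ca/x$. Its averaged contribution is at most $gr+C\eta a|r|+Ca^2/h_0$.

On a fast coordinate with $\xi\ge0$, we have $\xi\log(\mu/u^h)\le2\mu\log h$. If $\xi<0$, only the case $u^h>\mu$ matters. Then $\sqrt{u^h/\mu}\le1+2hm/\sqrt\mu$, and (7) with $s=\frac14\log(u^h/\mu)$ gives

$$
\xi\log(\mu/u^h)\le4a^2+4\mu^{3/4}(2hm)^{1/2}.
$$

Both bounds are at most $C\eta^{-2}\sqrt h\,m^2$. After division by $h\ge\eta^{-6}$, they are at most $C\eta m^2$. ∎

### C.2 The cost of drifting

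Let $t_0=(\log T)^{p/(\kappa-1)}$, $\lambda_t=\log(t+t_0)$ and $W_t=\lambda_t^p$. By averaging, some integer $N\in[T/2,T]$ satisfies $F_N-F_{N+H+1}=O(F_0/T)$. Write

$$
\mathcal E=\sum_{t=1}^NW_tE_t,\qquad y_t=(1-\gamma)r_t-\gamma e_t.
$$

**Lemma 3.** *For large $T$,*

$$
\sum_{t=1}^NW_t\|m_t\|^2\le C\mathcal E+O(\Delta),\qquad\sum_{t=1}^N\frac{W_t\|y_t\|^2}{2(1-\gamma)}\le(1+C\eta)\mathcal E+O(W_1\Delta).
$$

*Proof.* By (9) and the choice of $N$, $\sum_{t=1}^{N+H}W_t\|a_t\|^2\le C\mathcal E+O(\Delta)$, and the terms with $t>N$ contribute $O(\Delta)$. The one-sided discrete maximal operator is bounded on $\ell^2$ (Hardy and Littlewood, 1930). Apply it to $(\sqrt{W_t}\,a_{tj})_{1\le t\le N+H}$ for each $j$. Since $W_t$ increases, this gives the first bound.

Next apply Minkowski's inequality to (12), using monotonicity of $W_t$ and $\max_ia_{t+i,j}^2\le\sum_ia_{t+i,j}^2$:

$$
\Big(\sum_{t=1}^NW_t\|r_t\|^2\Big)^{1/2}\le\Big(\sum_{t=1}^{N+H}W_t\|v_t\|^2\Big)^{1/2}+C\eta\,(\mathcal E+O(\Delta))^{1/2}.
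$$

Squaring and using $\|v_t\|\le2\|a_t\|$ gives

$$
\sum_{t=1}^NW_t(\|r_t\|^2-\|v_t\|^2)\le C\eta\mathcal E+O(\Delta). \tag{14}
$$

Because $k=\gamma^2/(1-\gamma^2)$ and $g=e+v$, we have the identity

$$
\frac{\|y\|^2}{2(1-\gamma)}+\frac\gamma2\|v-r\|^2=\frac{1+\gamma}2\big(k\|e\|^2+\|v\|^2\big)-\gamma\langle g,r\rangle+\frac{\|r\|^2-\|v\|^2}2.
$$

Multiply by $W_t$, sum, and bound the three terms on the right by (11), (13) and (14). For the middle term, note that $F_t-F_{t+h}=\sum_{i=1}^hE_{t+i}$ and that, for $i\le H$,

$$
\sum_{t=1}^NW_tE_{t+i}\ge(1-o(1))\mathcal E-O(W_1F_0).
$$

The resulting coefficient of $\mathcal E$ is $(1+\gamma)-\gamma+C\eta+o(1)$. ∎

### C.3 The divergence to the comparator

Take $u$ from Lemma 1 with $\rho_t^2=(t+t_0)^{-\kappa}$, so that $\mathcal L[u]=O(\Delta(\log T)^{-p})$. The number $\ell_t=\kappa\lambda_{t+H}$ bounds $\log(\mu_i/u)$ and $\log(\nu_i/u)$ from above for all $i\le t+H$. Set

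$$
D_t=\mathrm{KL}(\nu_t\|u),\qquad\omega_t=\sqrt{\nu_t}\,\log^+(\nu_t/u),\qquad Z_t=\ell_t\|m_t\|^2+\|m_t\|\sqrt{D_t}.
$$

By (6), $\|\omega_t\|^2\le(\ell_t+2)D_t$ and $\|\sqrt{\nu_t}-\sqrt u\|^2\le D_t$.

**Lemma 4.** *With $B_t=\gamma(D_{t-1}-D_t)+(1-\gamma)\sum_h\pi_h(D_t-D_{t+h})/h$,*

$$
\gamma(F_t-\mathcal L[u])\le-\langle y_t,\omega_t\rangle+B_t+O(Z_t).
$$

*Proof.* It suffices to prove

$$
D_{t-1}-D_t=\langle v_t,\omega_t\rangle+O(Z_t),\qquad\frac{D_t-D_{t+h}}h=\langle r_t^h,\omega_t\rangle+O(Z_t), \tag{15}
$$

$$
F_t-\mathcal L[u]\le\langle g_t,\omega_t\rangle+O(Z_t). \tag{16}
$$

For one coordinate, let $K(w)=\mathrm{kl}(w^2,u)$ and $\Omega(w)=w\log^+(w^2/u)$, on the range $0<w\le e^{\ell/2}\sqrt u$. On this range $\Omega$ is $(\ell+2)$-Lipschitz, $0\le\Omega(w)\le\ell w$, and $|K'(w)-2\Omega(w)|\le4|w-\sqrt u|$. Hence, for $w,w'$ in the range and within $O(m)$ of $x$,

$$
K(w)-K(w')=2\omega\,(w-w')+O\big(\ell m^2+m|x-\sqrt u|\big).
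$$

These errors sum to $O(Z_t)$. The first part of (15) follows because $\omega=O(\ell a)$ on fast coordinates. The second follows because (10) gives $\omega\,|r^h-2xs/h|=O(\ell x^2s^2)=O(\ell m^2)$.

For (16), start from $F_t-\mathcal L[u]\le\langle\xi_t,\log(\mu_t/u)\rangle$ and split the logarithm by sign. On a slow coordinate,

$$
\xi\log^+(\mu/u)=\Big(g-\frac{g^2}{4\sqrt\mu}\Big)\Omega(\sqrt\mu)=g\omega+O(\ell a^2).
$$

On a fast coordinate this term is $O(\ell a^2)$.

The other part is $-\xi\log(u/\mu)$, on coordinates with $\mu<u$. If the coordinate is slow, it is at most $Ca(\sqrt u-\sqrt\mu)$. If it is fast, (7) with $s=\frac12\log(u/\mu)$ bounds it by $2a^2+2\sqrt\mu(\sqrt u-\sqrt\mu)$. Both bounds are $O(a^2+a|x-\sqrt u|)$. ∎

### C.4 Proof of Proposition 2

Let $b_t=p\lambda_t^{p-1}/(t+t_0)$ be the derivative of $W_t$, and let $\tilde b_t=b_t/(t+t_0)$. Then $b_t^2/W_t=p\tilde b_t/\lambda_t$, and the derivative of $b_t$ is $-(1+o(1))\tilde b_t$.

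Multiply Lemma 4 by $b_t$ and sum over $1\le t\le N$. Young's inequality gives

$$
-b_t\langle y_t,\omega_t\rangle\le\frac\gamma\kappa\,\frac{W_t\|y_t\|^2}{2(1-\gamma)}+\frac{\kappa b_t^2\|\omega_t\|^2}{p_cW_t}\le\frac\gamma\kappa\,\frac{W_t\|y_t\|^2}{2(1-\gamma)}+\Big(\frac{\kappa^2p}{p_c}+o(1)\Big)\tilde b_tD_t.
$$

Likewise, $b_t\|m_t\|\sqrt{D_t}\le\lambda_t^{-1/2}(W_t\|m_t\|^2+p\tilde b_tD_t)$ and $b_t\ell_t=o(W_t)$. Therefore

$$
b_tZ_t=o(1)\big(W_t\|m_t\|^2+\tilde b_tD_t\big).
$$

In $\sum_{t=1}^Nb_tB_t$, the coefficient of $D_t$ is at most $-(1-o(1))\tilde b_t$ for $H<t\le N$, and is nonpositive for $t>N$. Since $\kappa^2p<p_c$, these coefficients absorb all the multiples of $D_t$ above with $t>H$.

For $t\le H$, the bound $K''\le2\ell_t+4$ gives $D_t\le(\ell_t+2)\|\sqrt{\nu_t}-\sqrt u\|^2$. This is $O(\lambda_1\Delta)$ by (9) and Lemma 1, so these terms contribute $O(W_1\Delta)$.

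Choose $\eta$ so that $1+C\eta<\kappa$ in Lemma 3. For large $T$, we obtain

$$
\sum_{t=1}^Nb_t(F_t-\mathcal L[u])\le\mathcal E+O(W_1\Delta).
$$

The weights are concave for large $T$. Hence $\sum_{t=1}^Nb_t\le W_N$, and summation by parts gives $\mathcal E\le W_1F_0+\sum_{t=1}^Nb_tF_t-W_NF_N$. It follows that

$$
F_T\le F_N\le\mathcal L[u]+O\Big(\frac{W_1}{W_N}\Delta\Big)=O\Big(\Delta\Big(\frac{\log\log T}{\log T}\Big)^p\Big).
$$

Applying this with a slightly larger $p<p_c$ removes the factor $\log\log T$. Bounded $T$ is covered by $F_T\le\Delta$. ∎

## D Supplementary material for Section 3.3: recovering the $1/T$ rate

Take $u$ from Lemma 1 with $\rho_t=1/T$ for $t\le T$ and $\rho_t=0$ afterwards. Then $\mathcal L[u]\le C\Delta/T$. Let $f_t=F_t-\mathcal L[u]$, $J_t=\mathrm{KL}(\mu_t\|u)$ and $\Gamma=1+\log T$.

For $t<T$, the vector $w=\log(\mu_{t+1}/u)$ satisfies $w\le2\log T$. By (1) and convexity,

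$$
F_{t+1}-\epsilon_{t+1}+\mathrm{KL}(\nu_t\|u)\le Q_{\theta_t}(\log u)\le\mathcal L[u]+J_t.
$$

Expanding $\mathrm{KL}(\nu_t\|u)=\epsilon_{t+1}+J_{t+1}+\langle\nu_t-\mu_{t+1},w\rangle$ gives

$$
f_{t+1}\le J_t-J_{t+1}+\langle\mu_{t+1}-\nu_t,w\rangle.
$$

For $n\ge1$, we have $e^{-w/n}-1+w/n\le\Gamma n^{-2}(e^{-w}-1+w)$. This follows from the power series where $w\le0$, and from (6) where $w\ge0$. Thus (7) with $s=-w/n$ bounds the inner product by $n\epsilon_{t+1}+\Gamma J_{t+1}/n$. Using $k\epsilon_{t+1}\le f_t-f_{t+1}$,

$$
\Big(1+\frac kn\Big)f_{t+1}+\frac kn\Big(1-\frac\Gamma n\Big)J_{t+1}\le f_t+\frac knJ_t.
$$

Set $n_0=k+2\Gamma$, $n_{t+1}=n_t(n_t+k)/(n_t-\Gamma)$ and $V_t=f_t+kJ_t/n_t$. The inequality with $n=n_t$ reads $(1+k/n_t)V_{t+1}\le V_t$.

By induction, $(n_{t+1}-n_t)/(k+\Gamma)$ lies between $1$ and $1+1/(t+1)$. So

$$
t+1\le\frac{n_t}{k+\Gamma}\le t+3+\log(t+1),\qquad\prod_{t<T}\Big(1+\frac k{n_t}\Big)\ge C^{-1}T^{k/(k+\Gamma)}.
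$$

Since $V_0\le\Delta+\sum_j(u_j-\mu_j^*)\le C\Delta$ and $F_T\le\mathcal L[u]+V_T$, the first claim follows. If $1-c\le1/(2\log^2T)$, then $k\ge\log^2T$ and $T^{-k/(k+\Gamma)}\le e^2/T$. ∎

## E Supplementary material for Section 4: non-convergence

**The model.** Fix an integer $n\ge4/(1-c)$. Let $z_0$ be exponential with rate $\lambda_1$, and $z_1,\dots,z_n$ exponential with rate $\lambda_2$, all independent. The natural parameter is $-\lambda$.

We observe that $z_0>1/10$ and that $z_i>11/(20n)$ for all $i\ge1$. We also observe a positive result of a test on the residual lifetimes $\tilde z_0=z_0-1/10$ and $\tilde z_1=z_1-11/(20n)$. The test is positive with probability

$$
\tfrac15\big(1+(1+e^{-\tilde z_0})(1+e^{-\tilde z_1})\big)\le1.
$$

Let $q_i=\lambda_i/(1+\lambda_i)$. By memorylessness, up to an additive constant,

$$
\mathcal L(\lambda)=\frac{\lambda_1}{10}+\frac{11\lambda_2}{20}-\log G(\lambda),\qquad G=1+(1+q_1)(1+q_2).
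$$

With $(n_1,n_2)=(1,n)$, the surrogate at $\lambda$ is $\sum_i(s_i\lambda_i'-n_i\log\lambda_i')$ plus a constant. Here $s_i=n_i/\lambda_i+\partial_i\mathcal L(\lambda)>0$ is the conditional expected total lifetime of group $i$. So A1 holds.

**The optimum.** The matrix $-\nabla^2G$ has diagonal entries at least $2(1+\lambda_i)^{-3}$ and off-diagonal entry $-(1+\lambda_1)^{-2}(1+\lambda_2)^{-2}$. It is positive definite. Hence $\mathcal L$ is strictly convex, smooth and coercive on the closed quadrant.

On the edge $\lambda_1=0$, we have $\partial_1\mathcal L\le-2/5$. On the edge $\lambda_2=0$, the minimum is at $(1,0)$, where $\partial_2\mathcal L=-1/20$. The minimizer is therefore interior, and A2 holds. Moreover,

$$
\nabla\mathcal L(0)=\big(-\tfrac25,\tfrac1{20}\big),\qquad\mathcal L(0)-\mathcal L^*>\mathcal L(0)-\mathcal L(1,0)=\log\tfrac54-\tfrac1{10}>0.12.
$$

**The iterates.** The suboptimality of $\lambda'$ in the M-step at $\lambda$ is

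$$
\sum_in_i(\varrho_i-1-\log\varrho_i),\qquad\varrho_i=\frac{\lambda_i'}{\lambda_i}\Big(1+\frac{\lambda_i\,\partial_i\mathcal L(\lambda)}{n_i}\Big).
$$

Let $\lambda^{(t)}=(5/2,\,20n)/\tau$ with $\tau=t+t_0$, and take $\lambda=\lambda^{(t)}$.

For $\lambda'=\lambda^{(t)}$, we have $\varrho=(1-1/\tau,\,1+1/\tau)+O(\tau^{-2})$. The available progress is $(n+1)/(2\tau^2)+O(\tau^{-3})$.

For $\lambda'=\lambda^{(t+1)}$, we have $\varrho=(1-2/\tau,\,1)+O(\tau^{-2})$. The error is $2/\tau^2+O(\tau^{-3})$.

The ratio of error to available progress tends to $4/(n+1)<1-c$. For every sufficiently large $t_0$, all steps are therefore $c$-accurate, with error at most $3/\tau^2$. By (1) the objective decreases along the sequence, and its limit is $\mathcal L(0)>\mathcal L^*+0.12$. ∎
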